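# On the Dispersion of Finite-Alphabet Slepian–Wolf Coding: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global dispersion theorem of Tan and Kosut for two-encoder Slepian–Wolf coding. For a memoryless source with a strictly positive distribution on a finite alphabet, a fixed error probability in $(0,1)$ and large blocklength $n$, the theorem determines the optimal rate region to within $O(\frac{\log n}{n})$. The proof uses counting, Stirling's formula and the rotation of a pair of Gaussian vectors. It needs no Berry–Esseen theorem, no expansion of empirical entropies and no separate argument for singular dispersion matrices. It also yields smaller logarithmic terms than the original statement, and the inner bound is attained by a deterministic code that does not depend on the source distribution.

## I. Introduction

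A basic result of network information theory, due to Slepian and Wolf [1], identifies the rates at which two correlated sources can be compressed separately and recovered jointly. That result concerns the limit of long blocks. Second-order analysis, which goes back to Strassen [2], fixes the error probability $\epsilon$ and asks how quickly the limit is approached. For a single source, the answer is given by a Gaussian quantile.

Tan and Kosut [3, Theorem 1] found the two-encoder counterpart. For a finite-alphabet memoryless source with a strictly positive distribution, the optimal region at blocklength $n$ is described by

$$
\begin{bmatrix}R_1\\R_2\\R_1+R_2\end{bmatrix}\in\begin{bmatrix}H(X_1|X_2)\\H(X_2|X_1)\\H(X_1,X_2)\end{bmatrix}+\frac{\mathscr S(\mathbf V,\epsilon)}{\sqrt n}\pm O\Big(\frac{\log n}{n}\Big)\mathbf 1, \tag{1}
$$

where $\mathscr S(\mathbf V,\epsilon)$ is a quantile set of a three-dimensional Gaussian. Moreover, the inner bound is universally attainable. This paper proves their *global dispersion* theorem from first principles.

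### A. Summary of Main Results

Under the assumptions above, Theorem 1 establishes (1) for every $\epsilon\in(0,1)$ and all large $n$. Corollary 2 recovers the exact statement of [3], including its constants and universality. Three observations keep the proof short.

1. *Universality follows from a union.* The decoder searches the union of the typical sets of all sources. Polynomially many of these sets already cover the union, so empirical entropies never have to be analyzed.
2. *A one-sided Stirling estimate suffices for the Gaussian approximation.* The entropy density is linear in the letter counts. A lower bound on the multinomial probabilities controls the total variation distance to a Gaussian, without any tail estimate.
3. *A rotation converts errors in probability into shifts in rate.* The resulting bound is uniform over the unbounded set $\mathscr S(\mathbf V,\epsilon)$ and does not involve $\mathbf V^{-1}$.

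### B. Related Work

The achievability proof in [3] rests on a vector rate redundancy theorem. That theorem combines a Taylor expansion of the empirical entropies, a deviation bound for types, Bentkus's multidimensional Berry–Esseen theorem [4] and a reduction for singular $\mathbf V$. The converse in [3] uses [4] together with a lemma of Miyake and Kanaya [5].

Nomura and Han [6] obtained the limiting second-order region from the two information-spectrum lemmas in [7, Sec. 7.2] and the multivariate central limit theorem. Their argument covers countable alphabets, but it gives neither the remainder in (1) nor universality. Tan's monograph [8, Ch. 6] presents the second-order region and a partially universal code based on types. Chen, Effros and Kostina [9] identified the third-order term $-\frac{\log n}{2n}$ under non-degeneracy conditions, using a decoder that knows the source.

The shortest earlier route to (1) that we know of combines the lemmas of [7] with [4] and a perturbation lemma for $\mathscr S(\mathbf V,\epsilon)$, such as [9, Lemma 13]. Universality then requires the additional analysis of empirical entropies in [3].

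The individual ideas used below have precedents.

- Random binning is due to Cover [10]. That one code can serve all type classes at polynomial cost is familiar from Csiszár [11].
- Our counting converse is that of [5], [7], reproved in a few lines.
- Total variation comparisons of a smoothed multinomial with a Gaussian appear in Carter [12] and, by way of Stirling's formula, in Ouimet [13]. Li and Li [14] base second-order achievability proofs on a Gaussian approximation of the type, which they take from a general limit theorem.
- The rotation in Lemma 4 is the Maurey–Pisier argument [15]; see also [16].

Our contribution is to reduce these ideas to the small amount that the theorem needs and to combine them into a complete proof. None of the cited results is assumed.

### C. Paper Organization

Section II gives the definitions and the main result. Section III discusses its scope. Section IV contains the proof, beginning with two preliminary lemmas.

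### D. Notation

We write $\log$ for the binary logarithm and $\ln$ for the natural one. Inequalities between vectors hold componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. A *type class* is the set of all length-$n$ sequences with given letter counts. Constants implicit in $O(\cdot)$ depend only on the source distribution and $\epsilon$.

## II. Dispersion of Distributed Lossless Source Coding

### A. Definitions

Let $\mathcal X=\mathcal X_1\times\mathcal X_2$ be finite, with $k:=|\mathcal X|\ge2$. As in [3], the source $X^n=(X_1^n,X_2^n)$ is i.i.d. with a strictly positive distribution $p$ on $\mathcal X$, and rates are non-negative. Put

$$
R_3:=R_1+R_2,\qquad \mathbf R:=(R_1,R_2,R_3)^T,\qquad M_j:=\lceil 2^{nR_j}\rceil\ \ (j=1,2),\qquad M_3:=M_1M_2 .
$$

**Definition 1.** A *code* of rates $(R_1,R_2)$ consists of encoders $f_j:\mathcal X_j^n\to\{1,\dots,M_j\}$, $j=1,2$, and a decoder that maps each pair of indices to an element of $\mathcal X^n$. The region $\mathscr R^*_{\rm SW}(n,\epsilon)$ is the set of rate pairs for which some code recovers $X^n$ with probability at least $1-\epsilon$.

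**Definition 2.** The *entropy density vector* of a letter $a=(a_1,a_2)\in\mathcal X$ is

$$
\mathbf h(a):=-\big(\log p_{X_1|X_2}(a_1|a_2),\ \log p_{X_2|X_1}(a_2|a_1),\ \log p(a_1,a_2)\big)^T .
$$

Its mean under $p$ is $\mathbf H=(H(X_1|X_2),H(X_2|X_1),H(X_1,X_2))^T$, and its covariance $\mathbf V$ is the *entropy dispersion matrix*. For a sequence $x\in\mathcal X^n$, we let $\mathbf h(x)$ be the sum of $\mathbf h$ over its letters.

**Definition 3.** Let $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf V)$, possibly degenerate, and set

$$
F(\mathbf z):=\mathsf P(\mathbf Z\le\mathbf z),\qquad \mathscr S(\mathbf V,\epsilon):=\{\mathbf z\in\mathbb R^3:F(\mathbf z)\ge1-\epsilon\}.
$$

For $\tau\in\mathbb R$, let $\mathscr R_n(\tau)$ be the set of rate pairs satisfying

$$
\mathbf R\in\mathbf H+\frac{\mathscr S(\mathbf V,\epsilon)}{\sqrt n}+\frac{\tau}{n}\mathbf 1 .
$$

Since $F$ is monotone, $\mathscr R_n(\tau)$ shrinks as $\tau$ grows.

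### B. Main Result and Interpretation

**Theorem 1 (Global Dispersion).** *Let $p$ be strictly positive on the finite alphabet $\mathcal X$, and let $\epsilon\in(0,1)$. There are constants $C$ and $n_0$, depending only on $p$ and $\epsilon$, such that for all $n\ge n_0$,*

$$
\mathscr R_n\big((2k-\tfrac32)\log n+C\big)\ \subset\ \mathscr R^*_{\rm SW}(n,\epsilon)\ \subset\ \mathscr R_n\big(-\tfrac12\log n-C\big). \tag{2}
$$

*The inner bound is attained by a deterministic code that depends only on the alphabets, $n$, $R_1$ and $R_2$.*

The proof is in Section IV. To compare with [3], let $\kappa$ be the largest spectral norm of the Hessians of the three entries of $\mathbf H$, regarded as functions of $p\in\mathbb R^k$. Let $\nu:=k+\kappa+\frac32$.

**Corollary 2 (Tan and Kosut [3, Theorem 1]).** *Under the assumptions of Theorem 1, for all sufficiently large $n$,*

$$
\mathscr R_n(\nu\log n)\subset\mathscr R^*_{\rm SW}(n,\epsilon)\subset\mathscr R_n(-\log n),
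$$

*and the inner bound is universally attainable.*

*Proof.* The Hessian of $-\sum_ap(a)\log p(a)$ is $-(\log e)\operatorname{diag}(1/p(a))$, and some $p(a)$ is at most $1/k$. Hence $\kappa\ge k$ and $\nu>2k$. For large $n$, it follows that $\nu\log n\ge(2k-\frac32)\log n+C$ and $-\log n\le-\frac12\log n-C$. Now apply (2). ∎

*1) Universality.* In [3], the decoding rule and the distribution of the bins are universal, and a good binning is then selected for the given source. In Theorem 1 the binning itself is common to all sources. Only $C$ and $n_0$ vary with $p$ and $\epsilon$.

*2) Singular dispersion matrices.* Theorem 1 places no condition on the rank of $\mathbf V$, and it allows independent sources. The Gaussian approximation is carried out on the letter counts, where it is non-degenerate, and is then mapped linearly to $\mathbb R^3$.

## III. Discussion and Open Problems

The proof uses the finiteness of the alphabet twice: to count type classes and to apply Stirling's formula. It therefore does not cover the countable alphabets of [6], [9]. The outer bound in (2) has the same logarithmic term as the expansion in [9]. The inner bound is weaker than the one proved there for a known source, and we do not determine the best logarithmic term for a universal code.

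The local and weighted sum-rate dispersions in [3] are derived there from the global theorem, and we do not revisit them. Nor do we treat the multiple-access and broadcast channels.

## IV. Proof of the Global Dispersion

### A. Two Preliminary Results

Define $F_n(\mathbf z):=\mathsf P\big(\mathbf h(X^n)\le n\mathbf H+\sqrt n\,\mathbf z\big)$.

**Lemma 3 (Gaussian Approximation).** *There is a constant $b>0$, depending only on $p$, such that for all large $n$ and all $\mathbf z\in\mathbb R^3$, with $\beta:=b/\sqrt n$,*

$$
F(\mathbf z-\beta\mathbf 1)-\beta\ \le\ F_n(\mathbf z)\ \le\ F(\mathbf z+\beta\mathbf 1)+\beta .
$$

*Proof.* Label the letters $1,\dots,k$, write $p_a=p(a)$, and let $\mathbf N$ be the vector of letter counts of $X^n$. We compare two densities on the hyperplane $\{\mathbf u\in\mathbb R^k:\sum_au_a=0\}$, with respect to $du_1\cdots du_{k-1}$. The first is

$$
\varphi(\mathbf u):=\frac{1}{\sqrt{(2\pi)^{k-1}p_1\cdots p_k}}\exp\Big(-\sum_a\frac{u_a^2}{2p_a}\Big).
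$$

This is the density of independent $\mathcal N(0,p_a)$ variables conditioned to sum to zero. Thus $\mathbf G\sim\varphi$ is a centered Gaussian vector with covariance $\operatorname{diag}(p)-pp^T$.

For the second, define $\mathbf m(\mathbf u)$ by $m_a:=\lfloor np_a+\sqrt n\,u_a\rfloor$ for $a<k$ and $m_k:=n-\sum_{a<k}m_a$. Then

$$
\|\mathbf m(\mathbf u)-np-\sqrt n\,\mathbf u\|\le k. \tag{3}
$$

Each integer vector with sum $n$ has a preimage of volume $n^{-(k-1)/2}$. Hence

$$
\psi(\mathbf u):=n^{(k-1)/2}\,\mathsf P\big(\mathbf N=\mathbf m(\mathbf u)\big)
$$

is a probability density, and if $\mathbf U\sim\psi$, then $\mathbf m(\mathbf U)$ has the law of $\mathbf N$.

Put $r:=1+\|\mathbf u\|$ and suppose first that $r^3\le\sqrt n$. Write $m_a=np_a(1+s_a)$, so that $\sum_ap_as_a=0$. By (3),

$$
s_a=O(r/\sqrt n)=O(n^{-1/3}),\qquad np_as_a^2=u_a^2/p_a+O(r/\sqrt n).
$$

Apply $\ln j!=j\ln j-j+\frac12\ln(2\pi j)+O(1/j)$ to $\mathsf P(\mathbf N=\mathbf m)=n!\prod_ap_a^{m_a}/m_a!$, and then use $(1+s)\ln(1+s)=s+\frac12s^2+O(|s|^3)$. Uniformly in this range of $\mathbf u$,

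$$
\begin{aligned}
\ln\psi(\mathbf u)&=\ln\varphi(\mathbf 0)-\sum_a\big(m_a+\tfrac12\big)\ln(1+s_a)+O(1/n)\\
&=\ln\varphi(\mathbf 0)-\sum_anp_a\big(s_a+\tfrac12s_a^2\big)+O(r^3/\sqrt n)\\
&=\ln\varphi(\mathbf u)+O(r^3/\sqrt n).
\end{aligned}
$$

Since $e^{-y}\ge1-y$, there is a constant $B\ge1$ such that, for large $n$,

$$
\psi(\mathbf u)\ge\varphi(\mathbf u)\big(1-Br^3/\sqrt n\big). \tag{4}
$$

If $r^3>\sqrt n$, the right side of (4) is negative, so (4) holds for every $\mathbf u$. Both functions are probability densities, so for every Borel set $\mathscr E$,

$$
|\mathsf P(\mathbf U\in\mathscr E)-\mathsf P(\mathbf G\in\mathscr E)|\le\int(\varphi-\psi)_+\le\frac{B\,\mathsf E[(1+\|\mathbf G\|)^3]}{\sqrt n}. \tag{5}
$$

Finally, let $\Lambda\mathbf u:=\sum_au_a\mathbf h(a)$. Then $\Lambda\mathbf G\sim\mathcal N(\mathbf 0,\mathbf V)$ and $\mathbf h(X^n)-n\mathbf H=\Lambda(\mathbf N-np)$. Thus $F_n$ is the distribution function of $\Lambda(\mathbf m(\mathbf U)-np)/\sqrt n$. By (3), this vector lies within $k\sum_a\|\mathbf h(a)\|/\sqrt n$ of $\Lambda\mathbf U$. For $b$ large enough, therefore,

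$$
\mathsf P(\Lambda\mathbf U\le\mathbf z-\beta\mathbf 1)\le F_n(\mathbf z)\le\mathsf P(\Lambda\mathbf U\le\mathbf z+\beta\mathbf 1),
$$

and (5) lets us replace $\mathbf U$ by $\mathbf G$ at a cost of at most $\beta$. ∎

**Lemma 4 (Uniform Growth).** *Let $c:=1+\frac{4\pi\,\mathsf E\|\mathbf Z\|}{\epsilon(1-\epsilon)}$ and $0<\eta\le\frac12\min\{\epsilon,1-\epsilon\}$. For every $\mathbf z\in\mathbb R^3$,*

$$
F(\mathbf z)\ge1-\epsilon-\eta\quad\Longrightarrow\quad F(\mathbf z+c\eta\mathbf 1)\ge1-\epsilon+\eta .
$$

*Proof.* Put $\delta:=c\eta$. Let $\mathbf Z'$ be an independent copy of $\mathbf Z$, and define

$$
\mathbf Z_\theta:=\mathbf Z\cos\theta+\mathbf Z'\sin\theta,\qquad g(\theta):=\max_{1\le t\le3}(Z_{\theta,t}-z_t).
$$

For each $\theta$, the vector $\mathbf Z_\theta$ and its derivative $\dot{\mathbf Z}_\theta$ are jointly Gaussian and uncorrelated. They are therefore independent, and each has the law of $\mathbf Z$.

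If $g(0)\le0$ and $g(\pi/2)>\delta$, there is an interval on which $g$ passes from $0$ to $\delta$ while staying between these values. The increase of $g$ over that interval is at most the integral of $\|\dot{\mathbf Z}_\theta\|$ over it. Hence

$$
\delta\,\mathbb 1\{g(0)\le0,\ g(\pi/2)>\delta\}\le\int_0^{\pi/2}\mathbb 1\{0<g(\theta)\le\delta\}\,\|\dot{\mathbf Z}_\theta\|\,d\theta .
$$

Taking expectations gives

$$
\delta\,F(\mathbf z)\big(1-F(\mathbf z+\delta\mathbf 1)\big)\le\tfrac\pi2\,\mathsf E\|\mathbf Z\|\,\big(F(\mathbf z+\delta\mathbf 1)-F(\mathbf z)\big).
$$

If the implication failed, the left side would be at least $c\eta\,\epsilon(1-\epsilon)/4$ and the right side at most $\pi\eta\,\mathsf E\|\mathbf Z\|$. This contradicts the choice of $c$. ∎

### B. Proof of Theorem 1

With $b$, $\beta$ and $c$ as in the lemmas, set

$$
\eta:=\beta+\frac8{\sqrt n},\qquad C_0:=b+c(b+8),\qquad\text{so that}\qquad \frac{C_0}{\sqrt n}=\beta+c\eta .
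$$

Take $n$ large enough for both lemmas to apply. This requirement does not involve the rates.

For $t=1,2,3$, define the *$t$-slice* through $x=(x_1^n,x_2^n)\in\mathcal X^n$ by

$$
\mathcal L_1(x):=\mathcal X_1^n\times\{x_2^n\},\qquad\mathcal L_2(x):=\{x_1^n\}\times\mathcal X_2^n,\qquad\mathcal L_3(x):=\mathcal X^n .
$$

For each $t$, the $t$-slices partition $\mathcal X^n$. Both directions of the proof use the identity

$$
2^{-h_t(x)}=p^n(x)\big/p^n(\mathcal L_t(x)), \tag{6}
$$

which says that $2^{-h_t}$ is the conditional distribution of the source on each $t$-slice.

#### 1) Achievability

There are at most $K:=(2n)^{k-1}$ type classes in $\mathcal X^n$. Put

$$
\gamma:=\log(K^2\sqrt n)=(2k-\tfrac32)\log n+2k-2 .
$$

*Decoding set.* For each strictly positive distribution $q$ on $\mathcal X$, let $\mathbf h_q$ be its entropy density vector, and define

$$
\mathcal A_q:=\{x\in\mathcal X^n:\mathbf h_q(x)\le n\mathbf R-\gamma\mathbf 1\},\qquad\mathcal A:=\bigcup_q\mathcal A_q .
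$$

By (6) applied to $q$, each $t$-slice contains at most $2^{nR_t-\gamma}\le M_t2^{-\gamma}$ points of $\mathcal A_q$. Each $\mathcal A_q$ is a union of type classes. Choosing one $q$ for each type class in $\mathcal A$ therefore covers $\mathcal A$ by at most $K$ of these sets. Consequently,

$$
|\mathcal A\cap\mathcal L_t(x)|\le KM_t2^{-\gamma}=\frac{M_t}{K\sqrt n}\qquad\text{for all }x\text{ and }t. \tag{7}
$$

*Encoding and decoding.* Draw all values of $f_1$ and $f_2$ independently and uniformly. If exactly one element of $\mathcal A$ has the received pair of indices, the decoder outputs it. Otherwise it outputs a fixed sequence. Let $\mathcal B$ be the set of points of $\mathcal A$ that share their pair of indices with another point of $\mathcal A$. Decoding is correct on $\mathcal A\setminus\mathcal B$.

*Choice of the encoders.* A point $x'\ne x$ receives the same indices as $x$ with probability $1/M_1$ if $x'\in\mathcal L_1(x)$, with probability $1/M_2$ if $x'\in\mathcal L_2(x)$, and with probability $1/M_3$ otherwise. By (7) and the union bound, $\mathsf P(x\in\mathcal B)\le3/(K\sqrt n)$ for every $x$. Averaging within each type class $\mathcal T$ and summing over the classes, we find encoders for which

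$$
\sum_{\mathcal T}\frac{|\mathcal B\cap\mathcal T|}{|\mathcal T|}\le\frac3{\sqrt n}. \tag{8}
$$

Fix such encoders. Neither $p$ nor $\epsilon$ has entered the construction.

*Error probability.* Since $p^n$ is constant on each type class, $p^n(x)\le1/|\mathcal T|$ for $x\in\mathcal T$. So (8) gives $p^n(\mathcal B)\le3/\sqrt n$. As $\mathcal A\supset\mathcal A_p$, decoding is correct with probability at least $p^n(\mathcal A_p)-3/\sqrt n$.

Now let $(R_1,R_2)\in\mathscr R_n(\gamma+C_0)$. Then $n\mathbf R-\gamma\mathbf 1=n\mathbf H+\sqrt n\,\mathbf z+C_0\mathbf 1$ for some $\mathbf z$ with $F(\mathbf z)\ge1-\epsilon$. By Lemmas 3 and 4,

$$
p^n(\mathcal A_p)=F_n\big(\mathbf z+(\beta+c\eta)\mathbf 1\big)\ge F(\mathbf z+c\eta\mathbf 1)-\beta\ge1-\epsilon+\frac8{\sqrt n}.
$$

The error probability is thus at most $\epsilon$. This proves the first inclusion in (2), with $C:=C_0+2k-2$.

#### 2) Converse

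Take any code with error probability at most $\epsilon$, and let $\mathcal D$ be the set of correctly decoded points. Distinct points of $\mathcal D$ have distinct pairs of indices. The second index is constant on a $1$-slice, and the first is constant on a $2$-slice. Hence each $t$-slice contains at most $M_t$ points of $\mathcal D$. By (6),

$$
\mathsf P\big(X^n\in\mathcal D,\ h_t(X^n)>nR_t+\tfrac12\log n\big)\le\frac{M_t2^{-nR_t}}{\sqrt n}.
$$

Because the rates are non-negative, the three numerators are at most $2$, $2$ and $4$. Define $\mathbf z$ by $n\mathbf R+\frac12(\log n)\mathbf 1=n\mathbf H+\sqrt n\,\mathbf z$. The union bound and Lemma 3 give

$$
1-\epsilon\le p^n(\mathcal D)\le F_n(\mathbf z)+\frac8{\sqrt n}\le F(\mathbf z+\beta\mathbf 1)+\eta .
$$

By Lemma 4, $\mathbf z+(\beta+c\eta)\mathbf 1\in\mathscr S(\mathbf V,\epsilon)$. Equivalently, $(R_1,R_2)\in\mathscr R_n(-\frac12\log n-C_0)$. Since $C\ge C_0$, the second inclusion in (2) follows. ∎

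#### 3) Comments on the Proof

One factor of $K$ in $2^\gamma$ pays for a universal decoder, and the other pays for encoders common to all sources. If the encoders may be selected for the given source, as in [3], we can average $p^n(\mathcal B)$ directly and take $2^\gamma=K\sqrt n$. The coefficient $2k-\frac32$ in (2) then becomes $k-\frac12$. If the decoder also knows $p$, we can replace $\mathcal A$ by $\mathcal A_p$ and take $2^\gamma=\sqrt n$, which gives the coefficient $\frac12$.
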